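# MISSPECIFIED POLICY ITERATION OVERFITS: SHARP ERROR BOUNDS FOR SIMULTANEOUS LEARNING AND COMPUTATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study a finite discounted Markov decision process (MDP) with effective horizon $H$ whose transition matrix is learned from streaming data while the MDP is being solved. With $k$ samples per state-action pair, learning first and solving afterwards gives a policy with the minimax error $\tilde O(\sqrt{H^3/k})$. We show that interleaving the two tasks can be polynomially worse. (1) Up to logarithms, the worst-case error of *misspecified* policy iteration is $\min\{H,\sqrt{H^3/k}+H^3/k\}$. It needs order $H^2$ samples per pair, rather than $H$, to improve on the trivial bound. The cause is overfitting: the iterates memorize the sample. (2) The same rate holds with up to $H$ policy iteration steps per observation. (3) *Misspecified* value iteration, with a simple rule for reporting actions, attains the minimax rate once $k$ exceeds $H^2$ by a logarithmic factor. Learning therefore reverses the classical ordering of the two methods.

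## 1 INTRODUCTION

A discounted MDP consists of a finite state set $\mathscr S$, a finite set $\mathscr Z$ of state-action pairs $z=(s,a)$, rewards $r_z\in[0,1]$, a transition matrix $P$ with rows $P_z$, and a discount factor $\gamma=1-1/H$, where $H\ge2$. A policy $\pi$ assigns an action to each state, and $P^\pi$ consists of the rows it selects. We write $V^\pi$ for its value and $V^*$ for the optimal value. With $\|\cdot\|$ the supremum norm, the error of a policy is
$$\operatorname{err}(\pi)\triangleq\|V^*-V^\pi\|\le H .$$

Suppose that $r$ is known and $P$ must be learned. The $k$th *observation* consists of one successor $X_{k,z}\sim P_z$ for every pair $z$, and all draws are independent. If $E_k$ is the zero-one matrix recording these successors, the estimate is updated by
$$P_k:=P_{k-1}+\tfrac1k(E_k-P_{k-1}).\tag{Learning}$$
This is the empirical transition matrix. It is also the stochastic gradient iterate for a strongly convex least-squares problem. We write $V_k^\pi$, $V_k^*$ and $\mathscr M_k$ for the policy values, optimal value and Bellman operator under $P_k$.

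The *sequential* approach first forms $P_k$ and then solves the resulting MDP. Its error is $\tilde O(\sqrt{H^3/k})$, which is minimax optimal. Here $\tilde O$ hides logarithms of $|\mathscr Z|$, $H$, $k$ and the inverse failure probability. This rate was established for successively wider ranges of $k$ by Azar, Munos, and Kappen (2013), Agarwal, Kakade, and Yang (2020), and Li et al. (2024b). Zurek and Chen (2025) proved it for the unmodified approach at every $k$. Chen, Lu, and Zhang (2026) attain it without storing a model.

**Simultaneous schemes:** Jiang and Shanbhag (2015) proposed to take one step of value iteration or policy iteration after each learning step, so that a current solution is always available. They proved a rate in $k$ for value iteration and gave an asymptotic statement for policy iteration. The question behind their work is how much accuracy is lost by computing while learning.

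Policy iteration (Howard 1960) looks like the safer choice. On a fixed model its iterates dominate those of value iteration started from the same value (Puterman 1994). We find that it pays a polynomial price, and we determine that price. Our results and an outline of the paper follow.

(i) *A lower bound for misspecified policy iteration:* In Section 2, we construct one MDP of size polynomial in $H$ on which, with high probability, the error is at least $c\min\{H,H^3/k\}$ at **every** $k$ between $4H$ and $H^3$. This holds for any tie-breaking rule, and with up to $H$ policy iteration steps per observation.

(ii) *A matching upper bound:* In Section 3, we prove the bound $\tilde O(\sqrt{H^3/k}+H^3/k)$ for every MDP. The worst-case number of observations needed for error $\epsilon\le cH$ is therefore $\tilde\Theta(H^3/\epsilon^2+H^3/\epsilon)$. This exceeds the sequential requirement by a factor of up to order $H$.

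(iii) *Misspecified value iteration:* In Section 4, we show that value iteration attains the minimax rate from $k=\tilde O(H^2)$ onward. At that point its error is $\tilde O(\sqrt H)$, while policy iteration can still have error $\tilde\Omega(H)$.

**Earlier work:** Dynamic programming with converging parameters goes back to Federgruen and Schweitzer (1981). Haskell, Jain, and Kalathil (2016) analyze value and policy iteration with fresh samples at each step. Lim, Lee, and Lee (2024) analyze Q-updates on a model learned online. Li et al. (2024a) proved that Q-learning is suboptimal and found its exact rate. To our knowledge, no such result was known for policy iteration.

The closest upper bound is that of Agarwal, Kakade, and Yang (2020), in which optimization error in the learned model is multiplied by $H$. We show that the iterates of policy iteration attain this factor. Classical tight examples for approximate dynamic programming use adversarially chosen errors (see Scherrer and Lesner 2012). Here the only errors come from independent sampling.

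Our construction draws on two known ideas. Policy iteration can simulate clocks and circuits (Fearnley 2010, Fearnley and Savani 2015). Adaptive reuse of a sample can reveal its members (Hardt and Ullman 2014, Dwork et al. 2015), and Amir, Koren, and Livni (2021) exhibit a related failure of gradient descent.

## 2 MISSPECIFIED POLICY ITERATION: A LOWER BOUND

We allow $m$ computational steps per observation. The case $m=1$ is the scheme of Jiang and Shanbhag (2015) for the learning problem above.

> **Algorithm I: Misspecified policy iteration.**
> Let $m\ge1$ and $k=1$, and let $\pi^{(1)}$ maximize the immediate reward at each state.
>
> **Step 1:** Form $P_k$ by (Learning). For $t=m(k-1)+1,\dots,mk$, set
> $$v_t:=V_k^{\pi^{(t)}},\qquad \pi^{(t+1)}(s)\in\operatorname*{argmax}_a\{r_{s,a}+\gamma P_{k,(s,a)}v_t\}.\tag{Computation}$$
> **Step 2:** Report $\pi_k:=\pi^{(mk+1)}$, set $k:=k+1$ and go to Step 1.

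We call $t$ the *step* and the expression in braces the *score* of action $a$. Ties may be broken by any rule that does not use future observations.

In this section we allow rewards in $[-1,1]$. Replacing $r$ by $(r+1)/2$ preserves the iterates $\pi^{(t)}$ and halves all errors. We write $(r\to y)$ for an action with reward $r$ that moves surely to $y$. Such transitions are exact in every $P_k$. The state $o$ is absorbing with reward zero.

The idea of the construction is as follows. A hub state moves at random to one of many leaves. Over many steps, policy iteration identifies a set of leaves with constant empirical probability and tiny true probability, and connects exactly these leaves to a state $p$. When new data raise the value of $p$, the hub looks valuable, and every other leaf chooses to pay a toll to return to it. Under the true dynamics the toll is paid order $H$ times.

We begin with the basic component. A *delay line* with input $y$, length $d$ and threshold $\theta>0$ has states $c_1,\dots,c_d$. With $c_0=y$, state $c_i$ has the actions *stop* $(0\to o)$ and *advance* $(-\gamma^i\theta\to c_{i-1})$. We call $c_d$ the *head*. If $c_1,\dots,c_i$ all advance, then
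$$v_t(c_i)=\gamma^i\,(v_t(y)-i\theta).\tag{1}$$

**Lemma 1 (Delay lines)**
(i) If $v_t(y)<\theta$, then $\pi^{(t+1)}$ stops everywhere on the line.
(ii) Suppose $\pi^{(t_0)}$ stops everywhere on the line and $v_{t'}(y)>d\theta$ for $t_0\le t'<t$. Then $\pi^{(t)}$ advances exactly at the $c_i$ with $i\le t-t_0$.

*Proof.* (i) By (1), the values of $c_1,\dots,c_d$ are nonpositive under any policy. Every advance therefore has a negative score, while stopping has score zero.

(ii) Suppose the claim holds at step $t'$. The score of advancing at $c_i$ is $\gamma^i(v_{t'}(y)-i\theta)>0$ if $i\le t'-t_0+1$, and $-\gamma^i\theta<0$ otherwise. This gives the claim at step $t'+1$. ∎

A *timer* with time $\tau\ge2$ and height $\alpha$ is a delay line of length $d=\tau-1$ and threshold $\alpha\gamma^{-d}/d$, whose input has the single action $(2\alpha\gamma^{-d}\to o)$. The policy $\pi^{(1)}$ stops everywhere on it. By Lemma 1, its head has value $0$ for $t<\tau$ and value $\alpha$ for $t\ge\tau$.

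**The amplifier:** Fix $H\ge200$, integers $1\le m\le H$ and $K\ge4H$, and a number $g>0$. Put $N=mK$. Let $p$ be a state of some MDP, called the *source*. We say that $p$ has a *pulse of height $g$* if there is a step $T$ with $N-2m<T<N$ such that
$$v_t(p)=0\quad(N/5\le t<T),\qquad v_t(p)\ge g\quad(T\le t\le N).$$

We now add states that cannot be reached from the source. Define
$$\kappa=\min\Big\{1,\frac g{2400}\Big\},\quad J=\Big\lfloor\frac K{30}\Big\rfloor,\quad G=\Big\lceil\frac{2H}\kappa\Big\rceil,\quad M=JG,\quad \rho=\frac{\kappa\gamma^N}{8N^2},$$
and $\alpha_x=\rho^{M+2-x}$ for $0\le x\le M+1$.

The *leaves* $1,\dots,M$ are divided into $J$ consecutive groups of size $G$. Leaf $M+1$ alone forms group $J+1$. Put $T_1=N-4m-1$, and for $x$ in group $j$ put
$$\tau_x=m(\lceil K/4\rceil+6j),\qquad d_x=T_1-\tau_x .$$
Then $\tau_x\le N/2$ and $d_x\ge H$. The new states are as follows.

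| State | Actions |
|---|---|
| hub $h$ | one action with reward $0$, moving to leaf $M+1$ with probability $1/2$ and to each other leaf with probability $1/(2M)$ |
| leaf $x$ | *probe* $(0\to$ head of a timer with time $\tau_x$ and height $\alpha_x)$; *pay* $(-\kappa\to h)$; if $x\le M$, also *enter* $(-\alpha_0\to b_{x,2m})$ |
| detector of $x\le M$ | a delay line with input $h$, length $d_x$, threshold $\alpha_{x-1}$ and head $D_x$ |
| $b_{x,0}$, for $x\le M$ | $(0\to D_x)$; $(0\to p)$ |
| $b_{x,i}$, for $x\le M$ and $1\le i\le2m$ | *stop* $(0\to D_x^+)$; *advance* $(-\alpha_0\to b_{x,i-1})$ |

Here $D_x^+=D_{x+1}$ if $x+1$ lies in the group of $x$, and $D_x^+=o$ otherwise. The states $b_{x,i}$ form the *gate* of $x$. There are $O(MN)$ new states, each with at most three actions, and all new rewards lie in $[-1,1]$.

**Lemma 2 (Amplification of a pulse)** There is an event $\mathscr E$ of probability at least $1/15$, determined by the observations at the hub, with the following property. If $\mathscr E$ occurs and $p$ has a pulse of height $g$, then
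$$V^*(h)-V^{\pi_K}(h)\ge\kappa H/5 .$$

*Proof.* Let $\mathscr E$ be the event that the hub's observations satisfy two conditions:

(a) The first $\lceil K/4\rceil$ of them hit leaf $M+1$ and at least half of the groups $1,\dots,J$.

(b) For each $j\le J$, the five observations following number $\lceil K/4\rceil+6j$ avoid group $j$.

In (a), a given group is missed with probability at most $e^{-15/4}$. Markov's inequality shows that (a) has probability at least $0.95$. Condition (b) is independent of (a) and has probability $(1-1/(2J))^{5J}\ge0.078$. Hence $\Pr(\mathscr E)\ge1/15$. Assume from now on that $\mathscr E$ and the pulse occur.

*Phase 1: before the timers fire.* Call the hub, leaves, detectors and gates the *core*, and let $t_*=\lceil N/5\rceil$. Core rewards are nonpositive, and a trajectory leaves the core only through $o$, $p$ or a timer head. Thus core values are at most $\rho<\kappa$ for $t_*\le t<T$. Paying then has a negative score and probing has a nonnegative one, so
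$$\text{no leaf pays under }\pi^{(t)}\text{ for }t_*<t\le T.\tag{2}$$

Suppose that all detector heads have value zero at some step $t\in[t_*,T)$. Then all gate values are nonpositive, and hence
$$\text{under }\pi^{(t+1)}\text{ every leaf probes and every }b_{x,i}\text{ with }i\ge1\text{ stops.}\tag{3}$$

For $t_*\le t<\tau_1$ we have $v_t(h)\le0$. By Lemma 1(i), the detectors stop everywhere at steps $t_*+1,\dots,\tau_1$. So (3) applies at these steps.

*Phase 2: reading the sample.* At any step at which all leaves probe,
$$v_t(h)=\gamma^2\sum_{y:\ \tau_y\le t}P_{\lceil t/m\rceil}(y\mid h)\,\alpha_y .$$
For $x\le M$, let $L_x\ge\tau_x$ be the first step $t$ at which some leaf $y\ge x$ has $\tau_y\le t$ and has been observed. The displayed value is less than $\alpha_{x-1}$ for $t<L_x$. For $t\ge L_x$ it is at least $\gamma^2\alpha_x/K>d_x\alpha_{x-1}$.

By Lemma 1, as long as the leaves keep probing, the detector of $x$ advances exactly at its first $t-L_x$ states. For $t<T_1$ we have $t-L_x<d_x$, so its head stops and (3) applies again. By induction, all leaves probe and all gates stop at steps $\tau_1,\dots,T_1$.

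Call $x\le M$ *early* if $L_x=\tau_x$. Equivalently, some leaf $y\ge x$ of its group is among the first $\tau_x/m$ observations. Call $x$ *flagged* if it is the largest early leaf of its group. Each flagged leaf has itself been observed. By (a), the flagged leaves have total probability at least $J/(2K)\ge1/64$ under every $P_k$ with $K/2\le k\le K$. By (b), a leaf $x\le M$ that is not early has $L_x>\tau_x+5m$.

We will show that
$$v_t(h)\ge\rho/(2K)\qquad(T_1\le t\le N).\tag{4}$$
Note that $\rho/(2K)>HN\rho^3\ge Hd_x\alpha_{x-1}$ and $T_1+5m\ge N$. Suppose (4) holds before step $t\in[T_1,N]$. Then Lemma 1(ii) shows that, at step $t$, the detectors of early leaves advance everywhere and the other detector heads stop. If (4) also holds at step $t$, then (1) gives
$$\begin{aligned}&v_t(D_x)=0&&\text{if $x$ is not early},\\ &\gamma^{d_x+1}v_t(h)<v_t(D_x)\le\gamma^{d_x}v_t(h)\le v_t(h)/2&&\text{if $x$ is early}.\end{aligned}\tag{5}$$

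For $t\le T$, inequality (4) follows from (2). Leaf $M+1$ probes and has empirical probability at least $1/K$. Every exit from the core has nonnegative value, and every core reward encountered is at least $-\rho^3$. Hence $v_t(h)\ge\gamma^2\rho/K-H\rho^3\ge\rho/(2K)$. The steps after $T$ are treated in Phase 4.

*Phase 3: setting the gates.* A direct comparison of scores gives the following rule, for $i\ge2$:
$$\text{if }b_{x,i-1}\text{ stops at step }t\text{ and }v_t(D_x^+)\ge0,\text{ then }b_{x,i}\text{ stops at step }t+1.\tag{6}$$

Let $x\le M$ be unflagged. Either $x$ is not early, or $x$ and $x+1$ are early leaves of the same group. In both cases (5) gives $v_t(b_{x,0})\le v_t(D_x^+)$ for $T_1\le t<T$, so $b_{x,1}$ continues to stop. By (6), the gate stops everywhere at step $T$, and at every $i>1$ at step $T+1$.

Let $x$ be flagged. Then $v_t(D_x^+)=0<v_t(D_x)$, and $b_{x,0}$ selects $D_x$ at steps $T_1+1,\dots,T$. Once $b_{x,1},\dots,b_{x,i-1}$ advance, the score of advancing at $b_{x,i}$ is at least
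$$\gamma^{2m+2}v_t(D_x)-(2m+1)\alpha_0\ \ge\ \gamma^N\rho/(2K)-N\rho^3\ >\ \rho^2 .$$
The same bound holds for entering once the whole gate advances. It exceeds the scores of stopping and probing, since $\alpha_x\le\rho^2$. Thus the whole gate advances and $x$ enters by step $T_1+2m+2\le T$, and these choices persist through step $T$.

Under $\pi^{(T)}$ no path from $h$ reaches $p$, so $v_T(h)\le\rho$ and paying still has a negative score. Also $v_T(p)\ge g>v_T(D_x)$. Therefore, at step $T+1$, each flagged leaf enters and its gate leads to $p$.

*Phase 4: after the pulse.* We prove by induction on $t=T+1,\dots,N$ that:

- (4) holds before step $t$;
- at step $t$, each flagged leaf enters and its gate leads to $p$;
- at step $t$, the other gates stop at every $i>t-T$, and in particular at $i=2m$.

Phases 2 and 3 give the case $t=T+1$. Assume the claims at step $t$. Since $\gamma^{2m+2}\ge1/8$, the flagged leaves have a common value $F$ with $g/9\le F<v_t(p)$.

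Any other leaf $y$ has value at most $\max\{\rho,v_t(h)\}$. Its value is also at least $-\kappa+\beta_yv_t(h)$ for some $\beta_y\in[0,1]$. These bounds are immediate if $y$ probes or pays. If $y$ enters, it moves to $D_y^+$ in two transitions. That state either has value zero or heads a fully advancing detector, and the bounds follow from (1).

Averaging over the leaves gives, for some $\beta\in[0,\gamma]$,
$$\gamma F/64-\kappa+\beta v_t(h)\ \le\ v_t(h)\ \le\ \gamma\max\{F,\rho,v_t(h)\}.$$
Since $\gamma F/64\ge g/600\ge4\kappa$, we conclude that
$$3\kappa\le v_t(h)<F.\tag{7}$$

This proves (4), and hence (5), at step $t$. At a flagged leaf, entering has score $F$ and is strictly best. Its gate keeps advancing, and keeps selecting $p$ because $v_t(p)>v_t(D_x)$. Rule (6) handles the other gates. The induction is complete.

Now consider an unflagged leaf, possibly $M+1$, at step $N$. By (7), paying has score $\gamma v_N(h)-\kappa>v_N(h)/2$. By (5) and (7), each other action has score at most $v_N(h)/2$. Hence **every unflagged leaf pays under $\pi_K$**.

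*The true value.* There is at most one flagged leaf in each group. Their true probability is therefore $q\le1/(2G)\le\kappa/(4H)$, and
$$V^{\pi_K}(h)\le\gamma\big[qH+(1-q)(-\kappa+\gamma V^{\pi_K}(h))\big].$$
We have $qH-(1-q)\kappa\le-\kappa/2$ and $1-\gamma^2(1-q)\le9/(4H)$. Thus $V^{\pi_K}(h)\le-\kappa H/5$. Probing and then stopping earns zero, so $V^*(h)\ge0$. ∎

It remains to show that learning produces pulses.

**Proposition 1 (Overfitting of misspecified policy iteration)** There is an absolute constant $c>0$ such that the following hold for every $H\ge200$ and every tie-breaking rule. The MDPs have $H^{O(1)}$ states and at most three actions per state.

(i) There is an MDP on which, with probability at least $1-1/H$,
$$\operatorname{err}(\pi_k)\ge c\min\{H,\ H^3/k\}\qquad\text{for all }4H\le k\le H^3\text{ and all }1\le m\le H .$$

(ii) Let $m=1$ and $4H\le K\le H^3$. There is an MDP with a fixed state $h$ such that, with probability at least $1/300$,
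$$V^*(h)-V^{\pi_K}(h)\ge c\min\{H,\ H^4/K^2\}.$$

*Proof.* **(i)** Fix $m$ and $K$. Let $p$ have one action, with reward zero. It moves to an absorbing state of reward one with probability $1/K$, and otherwise stays at $p$. With probability at least $1/(3K)$, the first such move is seen in observation $K-1$.

On this event $v_t(p)=0$ before step $T=N-2m+1$. From step $T$ through step $N$, the empirical probability of the move is at least $1/K$, so
$$v_t(p)\ge\frac{\gamma H/K}{1/H+\gamma/K}\ge\frac{H^2}{2K}.$$
Attach the amplifier with $g=H^2/(2K)$. The observations at $p$ and at $h$ are independent. By Lemma 2, the claimed error occurs at $k=K$ with probability at least $1/(45K)$.

Take the disjoint union of $\lceil225K\log H\rceil$ copies of this MDP for each pair $(m,K)$. For a given pair, all copies fail with probability at most $H^{-5}$. There are at most $H^4$ pairs, which proves (i).

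**(ii)** Let $d=\lfloor H\rfloor$ and $t_0=K-1-d$. Let a state $y$ have one action, with reward $\gamma H/(t_0-1)$. It moves to an absorbing state of reward $-1$ with probability $1/K$, and otherwise stays at $y$.

With probability at least $1/20$, the first $K$ observations contain exactly one such move, and it is among the first $\lfloor K/6\rfloor$. On this event,
$$v_t(y)=\frac{\gamma H/(t_0-1)-\gamma H/t}{1/H+\gamma/t}\qquad(K/6\le t\le K).$$
This is nonpositive for $t<t_0$ and at least $(t-t_0+1)H^2/(2K^2)$ for $t\ge t_0$.

Let $p$ be the head of a delay line with input $y$, length $d$ and threshold $H^2/(4dK^2)$. By Lemma 1 and $\gamma^d\ge1/3$, the state $p$ has a pulse of height $H^3/(7K^2)$ with $T=K-1$. Lemma 2 completes the proof. ∎

Part (ii) shows that the failure does not depend on maximizing over initial states. From one fixed state, the expected loss can still be of order $H$ after $H^{3/2}$ observations.

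## 3 MISSPECIFIED POLICY ITERATION: A MATCHING UPPER BOUND

We return to rewards in $[0,1]$. Fix $k$ and $\delta\in(0,1/2]$, and put
$$\iota=\log\frac{|\mathscr Z|Hk}{\delta},\qquad \varepsilon=\sqrt{\frac{H^3\iota}k},\qquad \Gamma=\frac{H^2\iota}k,\qquad \ell=\lceil C_1H\iota\rceil,\qquad k_0=k-2\ell .$$
The lemmas of this section assume $k\ge C_0H^2\iota$. The absolute constant $C_1\ge1$ is fixed in Section 4, and $C_0$ is then taken large enough. In particular, $k_0\ge3k/4$ and $\Gamma\le\varepsilon\le\sqrt H$.

The symbol $\lesssim$ hides absolute constants. Sections 3 and 4 use six concentration events. We give each a failure probability of $\delta/6$ and work on their intersection.

Let $\sigma_z(f)$ be the standard deviation of $f$ under $P_z$, and let $w_z=\sigma_z(V^*)+\sqrt H$. Call $P$ and the $P_j$ with $k/2\le j\le k$ *admissible*. Consider any trajectory $(z_t)$ whose policy and admissible matrix may change with time. We call $\mu(z)=\sum_{t\ge0}\gamma^t\Pr(z_t=z)$ its *occupancy measure*. The next lemma is a form of the total variance argument (cf. Azar, Munos, and Kappen 2013).

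**Lemma 3 (Variance and comparison bounds)**
(i) Every occupancy measure satisfies $\sum_z\mu(z)w_z^2\le10H^2$ and $\sum_z\mu(z)w_z\le4H^{3/2}$.
(ii) Let $V$ be the optimal value under an admissible $Q$. Let $Q_1,\dots,Q_n$ be admissible, with $|(Q_i-Q)_zV|\le bw_z$ for all $i$ and $z$. Applying their Bellman operators successively to any $u\in[0,H]^{\mathscr S}$ gives a function within $\gamma^nH+4bH^{3/2}$ of $V$.

*Proof.* (i) Let $\phi(x)=2Hx-x^2$ and $\Phi=\phi(V^*)\in[0,H^2]$. On $[0,H]$ the function $\phi$ is concave and increasing, with $\phi(0)=0$. For $z=(s,a)$, it follows that
$$\gamma P_z\Phi+\gamma\sigma_z(V^*)^2=\gamma\phi(P_zV^*)\le\phi(\gamma P_zV^*)\le\Phi(s).$$
By Hoeffding's inequality, $|(Q-P)_z\Phi|\le H$ for all admissible $Q$ and all $z$. Hence $\gamma\sigma_z(V^*)^2\le\Phi(s)-\gamma Q_z\Phi+H$.

Telescoping along the trajectory gives $\sum_z\mu(z)\sigma_z(V^*)^2\le4H^2$. Both claims follow from $\sum_z\mu(z)=H$ and the Cauchy–Schwarz inequality.

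(ii) If $u'$ is the Bellman update of $u$ under $Q_i$, then
$$|u'-V|(s)\le\max_{z=(s,a)}\{bw_z+\gamma Q_{i,z}|u-V|\}.$$
Unroll this inequality along maximizing actions and apply (i). ∎

Bernstein's inequality gives, for all $z$ and all $k/2\le j\le k$,
$$|(P_j-P)_zV^*|\lesssim w_z\sqrt{\iota/k}.\tag{8}$$
Lemma 3(ii), with $n\to\infty$, then yields
$$\|V_j^*-V^*\|\lesssim\varepsilon,\qquad\text{and hence}\qquad\sigma_z(V_j^*)\lesssim w_z .\tag{9}$$

The next lemma is essentially due to Agarwal, Kakade, and Yang (2020). We include the proof because Section 4 extends it.

**Lemma 4 (Transfer to the true model)** For all $z$ and all $k/2\le i,j\le k$,
$$|(P_j-P)_zV_i^*|\lesssim w_z\sqrt{\iota/k}.\tag{10}$$
Consequently, every policy $\pi$ satisfies $\operatorname{err}(\pi)\lesssim\varepsilon+H\|V_k^*-V_k^\pi\|$.

*Proof.* Fix $z$ and $i$. In $\mathscr M_i$, replace the score of $z$ by a constant $q\in[0,H]$, and let $V_i[q]$ be the resulting fixed point. This function is independent of the observations at $z$ and is $1$-Lipschitz in $q$. It equals $V_i^*$ when $q=r_z+\gamma P_{i,z}V_i^*$.

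Apply Bernstein's inequality to $V_i[q]$ for all $q$ in a grid of mesh $1/k$, with a union bound over $q,z,i,j$. Rounding $q$ and using (9) gives (10).

For the second claim, use the identity
$$V_k^\pi-V^\pi=\gamma(I-\gamma P^\pi)^{-1}(P_k-P)^\pi V_k^\pi .$$
On the right, write $V_k^\pi=V_k^*+(V_k^\pi-V_k^*)$. The first part contributes $O(\varepsilon)$ by (10) and Lemma 3(i). The second contributes at most $2H\|V_k^\pi-V_k^*\|$. Now apply (9). ∎

Write $P^\circ=P_{k_0}$ and $V^\circ=V_{k_0}^*$, and fix an optimal policy $\pi^\circ$ for $P^\circ$.

**Lemma 5 (Drift of the learned model)** For all $z$ and all $k_0\le j\le k$,
$$|(P_j-P^\circ)_zV^\circ|\lesssim w_z\sqrt H\,\iota/k,\qquad \|V_j^*-V^\circ\|\lesssim\Gamma .$$

*Proof.* We have
$$(P_j-P^\circ)_zV^\circ=\frac1j\sum_{i=k_0+1}^j\big(V^\circ(X_{i,z})-P_zV^\circ\big)+\frac{j-k_0}j\,(P-P^\circ)_zV^\circ .$$
Condition on the first $k_0$ observations. Bernstein's inequality and (9) bound the first term by $O\big((w_z\sqrt{\ell\iota}+H\iota)/k\big)$. By (10), the second is $O\big((\ell/k)w_z\sqrt{\iota/k}\big)$. This proves the first claim, and Lemma 3(ii) gives the second. ∎

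We now show that policy iteration tracks the moving optimum. One observation can change a policy's value by order $H^2/k$, and about $H$ such changes are still felt at any time. The proof shows that they largely cancel, although the policies depend on the data.

**Lemma 6 (Tracking error)** For every $m\ge1$, Algorithm I satisfies $\|V_k^*-V_k^{\pi_k}\|\lesssim\Gamma$.

*Proof.* For $k_0\le j\le k$, put
$$y_j=V_j^{\pi_{j-1}}-V^\circ,\qquad A=\gamma(P^\circ)^{\pi^\circ},\qquad e_j=\gamma(P_j-P^\circ)^{\pi^\circ}V^\circ .$$
Policy improvement gives $V_j^{\pi_j}\ge\mathscr M_jV_j^{\pi_{j-1}}$. Each row of $P_j-P^\circ$ has absolute sum at most $4\ell/k$. Bounding the maximum in $\mathscr M_j$ from below by the choice $\pi^\circ$, we obtain
$$V_j^{\pi_j}-V^\circ\ge Ay_j+e_j-(4\ell/k)\|y_j\|.\tag{11}$$

Let $R_j=\frac\gamma{j+1}(I-\gamma P_j^{\pi_j})^{-1}$. The next observation changes the value of $\pi_j$ by
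$$\begin{aligned}V_{j+1}^{\pi_j}-V_j^{\pi_j}&=R_j(E_{j+1}-P_j)^{\pi_j}(V^\circ+y_{j+1})\\&=\underbrace{R_j(E_{j+1}-P)^{\pi_j}V^\circ}_{\xi_{j+1}}+R_j(P-P_j)^{\pi_j}V^\circ+R_j(E_{j+1}-P_j)^{\pi_j}y_{j+1}.\end{aligned}$$
The second term is $O(\varepsilon/k)$ by (10) and Lemma 3(i). The third has norm at most $(4H/k)\|y_{j+1}\|$. Adding (11) gives
$$y_{j+1}\ge Ay_j+e_j+\xi_{j+1}-O(\varepsilon/k)-(4\ell/k)(\|y_j\|+\|y_{j+1}\|).\tag{12}$$

We unroll this recursion. By Lemmas 5 and 3(i), $\|\sum_{i=k_0}^{j-1}A^{j-1-i}e_i\|\lesssim\Gamma$. For fixed $j$ and $s$, the noise term is
$$\sum_{i=k_0}^{j-1}(A^{j-1-i}\xi_{i+1})(s)=\sum_{i=k_0}^{j-1}\sum_z\frac{\gamma^{j-i}\mu_i(z)}{i+1}\big(V^\circ(X_{i+1,z})-P_zV^\circ\big).$$
Here $\mu_i$ is the occupancy measure of $\pi_i$ under $P_i$, started from row $s$ of $(A/\gamma)^{j-1-i}$. It is determined before observation $i+1$.

Revealing the successors one at a time therefore makes this sum a martingale. Its increments are $O(H^2/k)$. By $\mu_i(z)\le H$, (9) and Lemma 3(i), its conditional variances sum to $O(H^4/k^2)$.

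Freedman's inequality (Freedman 1975) states that a martingale starting at zero, with increments bounded by $B$, has probability at most $2e^{-x}$ of exceeding $\sqrt{2Wx}+Bx$ in absolute value while its conditional variances sum to at most $W$. A union bound over $j$ and $s$ shows that the noise term is $O(\Gamma)$.

Thus (12) bounds $y_j$ from below. Lemma 5 gives $y_j\le V_j^*-V^\circ\lesssim\Gamma$ from above. For $C_0$ large we have $12\ell/k\le1/(4H)$, and so
$$\|y_j\|\le H\gamma^{j-k_0}+C\Gamma+\frac1{4H}\sum_{i=k_0}^j\gamma^{j-i}\|y_i\| .$$

Let $\lambda=1-1/(2H)$ and $\omega_j=H\lambda^{j-k_0}+C\Gamma$. Then $\sum_{i=k_0}^j\gamma^{j-i}\omega_i\le2H\omega_j$. Hence $\Lambda=\max_j\|y_j\|/\omega_j$ satisfies $\Lambda\le1+\Lambda/2$, that is, $\Lambda\le2$.

Since $H\lambda^{2\ell}\le1/k$, we get $\|y_k\|\lesssim\Gamma$. The claim follows from $V_k^{\pi_{k-1}}\le V_k^{\pi_k}\le V_k^*$ and Lemma 5. ∎

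**Proposition 2 (Error bound for misspecified policy iteration)** For every MDP and all $m,k\ge1$, with probability at least $1-\delta$,
$$\operatorname{err}(\pi_k)\lesssim\sqrt{\frac{H^3\iota}k}+\frac{H^3\iota}k .$$
If $m\ge H\iota$ and $k\ge C_0H^2\iota$, the second term can be omitted.

*Proof.* If $k<C_0H^2\iota$, the bound follows from $\operatorname{err}(\pi_k)\le H$. Otherwise, combine Lemmas 4 and 6. If $m\ge H\iota$, then $\|V_k^*-V_k^{\pi_k}\|\le\gamma^mH\le1/k$, and Lemma 4 alone suffices. ∎

The restriction $m\le H$ in Proposition 1 is therefore sharp up to a logarithm. We can now state the full rate.

**Corollary 1 (Worst-case rate)** Let $H\ge200$, $1\le m\le H$ and $k\ge1$. Up to logarithmic factors, the worst-case error of Algorithm I at confidence $9/10$ is
$$\min\Big\{H,\ \sqrt{H^3/k}+H^3/k\Big\}.$$

*Proof.* Proposition 2 gives the upper bound. Proposition 1(i) gives the lower bound for $4H\le k\le H^3$.

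For other $k$, the standard two-point argument suffices. Let $\Delta=\min\{1,\sqrt{H/k}\}$. Take a state with two actions of reward one. They move to $o$ with probabilities $1/(4H)$ and $(1+\Delta)/(4H)$, and otherwise stay.

Exchanging the actions changes the law of the data by relative entropy at most $k\Delta^2/H\le1$. By Pinsker's inequality, any method selects the worse action with probability at least $1/8$ in one of the two MDPs. It then loses order $H\Delta$. ∎

## 4 MISSPECIFIED VALUE ITERATION

The lower bound used policy iteration's ability to store information for order $k$ observations and then amplify it. Value iteration is contractive in its iterate, so it forgets all but the last $\tilde O(H)$ steps.

The value recursion below is that of Jiang and Shanbhag (2015). To extract a stationary policy, we adapt a device of Chen, Lu, and Zhang (2026): each state keeps the action from the iteration at which a shifted value was largest.

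> **Algorithm II: Misspecified value iteration.**
> Let $u_0\in[0,H]^{\mathscr S}$ and $k=1$.
>
> **Step 1:** Form $P_k$ by (Learning) and set $u_k:=\mathscr M_ku_{k-1}$. Let $a_k(s)$ be a maximizing action in this update.
>
> **Step 2:** Report $\hat\pi_k(s):=a_{j(s)}(s)$, where $j(s)$ maximizes $u_j(s)+2\sqrt{Hj}$ over $1\le j\le k$. Set $k:=k+1$ and go to Step 1.

Step 2 needs only one running maximum and one stored action per state.

**Proposition 3 (Minimax rate of misspecified value iteration)** For every MDP and every $k\ge C_0H^2\iota^2$, with probability at least $1-\delta$,
$$\operatorname{err}(\hat\pi_k)\lesssim\sqrt{H^3\iota/k}.$$

*Proof.* We first locate $j(s)$. By (8) and Lemma 3(ii), $\|u_j-V^*\|\le C_2\varepsilon$ for $3k/4\le j\le k$, where $C_2$ does not depend on $C_1$. Fix $C_1=2C_2+1$, and put
$$\zeta_j=2\sqrt H(\sqrt k-\sqrt j)\ge(k-j)\sqrt{H/k}.$$
For $j<3k/4$ we have $\zeta_j>H$. For $3k/4\le j\le k-\ell$ we have $\zeta_j>2C_2\varepsilon$. In both cases $u_j-\zeta_j<u_k$, so $j(s)>k-\ell$ for every $s$.

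Next we show that the recent iterates do not overfit:
$$|(P_j-P)_zu_{j-1}|\lesssim w_z\sqrt{\iota/k}\qquad(k-\ell<j\le k).\tag{13}$$
By Lemmas 5 and 3(ii), $\|u_j-V^\circ\|\lesssim\Gamma$ for $k-\ell\le j\le k$.

Fix $z$ and $q=(q^\circ,q_{k_0+1},\dots,q_k)\in[0,H]^{2\ell+1}$. Define $u_j[q]$ by starting from zero at iteration $k_0$ and replacing the score of $z$ at iteration $j$ by $q_j$. With $V_{k_0}[\cdot]$ as in Lemma 4, let
$$f_j[q]=u_j[q]-V_{k_0}[q^\circ].$$
This function is independent of the observations at $z$ and is $2$-Lipschitz in $q$. When $q$ lists the actual scores of $z$, contraction gives $\|f_j[q]-(u_j-V^\circ)\|\le\gamma^\ell H\le1/k$ for $j\ge k-\ell$.

A grid of mesh $1/k$ for $q$ has $\exp(O(H\iota^2))$ points. Apply Hoeffding's inequality on this grid, conditionally on the other pairs' observations, and then round $q$. A union bound gives
$$|(P_j-P)_z(u_{j-1}-V^\circ)|\lesssim\Gamma\sqrt{H\iota^2/k}+1/k\lesssim\sqrt{H\iota/k},$$
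where the last inequality uses $k\ge H^2\iota^2$. Together with (10), this proves (13).

Finally, let $U=\max_{1\le j\le k}(u_j-\zeta_j)$. Fix $s$, and put $j=j(s)$ and $z=(s,\hat\pi_k(s))$. Since $u_{j-1}\le U+\zeta_{j-1}$,
$$U(s)=r_z+\gamma P_{j,z}u_{j-1}-\zeta_j\le r_z+\gamma P_zU+|(P_j-P)_zu_{j-1}|+(\zeta_{j-1}-\zeta_j).$$
The last two terms are $O(w_z\sqrt{\iota/k})$. Iterating under $\hat\pi_k$ and applying Lemma 3(i) gives $U-V^{\hat\pi_k}\lesssim\varepsilon$. Since $U\ge u_k\ge V^*-C_2\varepsilon$, the result follows. ∎

## 5 FINAL COMMENTS AND CONCLUSIONS

We have determined, up to logarithms, the worst-case cost of running policy iteration while the model is being learned. The scheme matches the sequential approach from about $H^3$ observations onward, and is polynomially worse in the range between $H$ and $H^3$. On the MDP of Proposition 1(i), at $k$ of order $H^2\log^2H$, policy iteration loses order $H/\log^2H$. On the same data, value iteration loses $O(\sqrt H)$.

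The learned model gives no warning of this failure. At that sample size, Lemma 6 shows that the reported policy is within $O(1)$ of optimal under $P_k$. There is, however, a simple remedy. For $k\ge2C_0H^2\iota$, freeze the model after $\lceil k/2\rceil$ observations and continue with one policy iteration step per observation. Lemma 4 then gives the minimax rate. Ignoring the newer half of the data thus improves the worst-case error by a polynomial factor.

We close with three limits of the analysis. First, the lower bound assumes exact arithmetic and uses exponentially small rewards. We do not know whether it survives rounding or random perturbation of the rewards. Second, the rate is sharp for the usual supremum-norm error, while for a single initial state at constant confidence Proposition 1(ii) leaves a gap. Third, Proposition 3 covers neither $k$ below order $H^2$ nor the policy that is greedy for the last value iterate.
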